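# How Wide and How Deep We Need to Be to Start Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly pruned network can represent every target network of width $n$ and depth $L$ if it has one more layer and is wider by a factor of order $\log n/\log(1/\text{sparsity})$. This factor has been argued to be necessary, but its necessity was only proved for sources with one hidden layer. We settle the question for deep networks with arbitrary weights. At every source depth from $L+1$ to $2L-1$, there is a sharp threshold at width
$$(1+o(1))\,\frac{n\ln n}{\ln(1/\text{sparsity})}.$$
At depth $L$, no polynomial width suffices. At depth $2L$, the logarithm disappears. These statements are cases of one law for general layerwise sparsity ratios: a random layer above the threshold can replace a target layer, while a layer below it needs a second layer to do so. The lower bound also excludes accurate approximation and allows arbitrary skip connections. It rests on a deterministic theorem that applies to learned masks as well. In particular, limiting every neuron to $0.99n$ incoming weights doubles the depth required for some target, unless the width is exponential in $n/L$.

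## 1 Introduction

Random masks cost almost nothing to draw, and they often compete with expensive pruning algorithms (Su et al., 2020; Liu et al., 2022). Gadhikar, Mukherjee and Burkholz (2023) have explained this by their expressiveness. An Erdős–Rényi (ER) network of density $p$ and depth $L+1$ can represent any dense target of depth $L$ and width $n$, provided that it holds about $2\ln n/\ln(1/(1-p))$ copies of every target neuron. This raises the question: Is this overparameterization the price of random pruning, or only the price of copying neurons?

Gadhikar et al. argue that it is unavoidable and relate it to the failure of random masks at high sparsity. Their lower bound, however, concerns a single target neuron and a source with one hidden layer. It shows that a narrow source leaves some input without a path to the output. For deep sources at constant density this obstruction vanishes, since all inputs are already connected to all outputs at width $n$. Counting parameters suggests only a factor $1/\sqrt p$, which does not grow with $n$. Moreover, a source does not have to imitate the target neuron by neuron. It can use other features, exploit cancellations, and spread a computation over its extra layers.

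We show that none of this helps until the depth has doubled. Below depth $2L$, copying neurons is asymptotically optimal if it is done with care. Even removing one percent of the weights at random then forces a width factor that grows like $\ln n$. At depth $2L$, a factor $(1+o(1))/p$ suffices.

**Contributions**

1. We prove a sharp law for the expressiveness of ER networks with general widths and layerwise sparsity ratios. It is governed by an *effective depth* that can be read off the architecture (Theorem 2.1).
2. For uniform sparsity, we determine the critical width, including its constant, at all depths from $L+1$ to $2L-1$. Both ends of this range are exact (Corollary 2.2).
3. We derive a lower bound for arbitrary masks that applies to sources which are deeper and wider than their target (Theorem 2.3).
4. As a special case, we show that the depth needed to represent all targets is exactly $2L$ for every fan-in bound between $\lceil\sqrt n\rceil$ and $0.99n$, unless the width is exponential (Corollary 2.4).

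### 1.1 Related Work

The first existence proofs for strong lottery tickets use two source layers per target layer (Malach et al., 2020; Pensia et al., 2020). Burkholz (2022) has reduced the source depth to $L+1$ by copying neurons. Gadhikar et al. (2023) have transferred this construction to ER sources, and Otsuka et al. (2025) to partially frozen ones. Our upper bound combines copying with a two-layer construction. To obtain the sharp constant, we treat copying as a coloring problem, similar to the domatic partitions of Feige et al. (2002).

Other theory on pruning at initialization studies robust interpolation (Kumar et al., 2024) or networks with one hidden layer (Pham et al., 2026). We are not aware of an earlier lower bound of the order of the copying construction for deep ER sources.

Our lower bound is closest in technique to depth separations. Counting linear pieces (Telgarsky, 2016) is too coarse to distinguish fan-in $0.99n$ from fan-in $n$. Safran (2026), building on Safran, Reichman and Valiant (2024), has proved an exponential hierarchy between all adjacent depths. He restricts the input to a small region that still contains a hard function and on which one source layer is affine. We use this idea of layer elimination. In its original form, it removes one source layer per target layer, so it says nothing about sources that are at least as deep as the target. Our main step is to remove *two* source layers per target layer when the second one is masked. Some bound on the width is indispensable, as two hidden layers of unrestricted width can represent every ReLU network (Brunck et al., 2026).

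## 2 Effective Depth of Random Networks

**Background and Notation** A network of depth $D$ has widths $N_0=n,N_1,\dots,N_{D-1},N_D=n$, all bounded by some $N\ge n$. Its input is $x^{(0)}\in[-1,1]^n$. Layer $t$ computes the pre-activations $z^{(t)}=W^{(t)}x^{(t-1)}+\beta^{(t)}$ and the states $x^{(t)}=\phi(z^{(t)})$, where $\phi(z)=\max\{z,0\}$. The output is $z^{(D)}$.

A *target* is a network of depth $L\ge2$ with all widths at most $n$. A *mask* specifies which weights of a *source* of depth $D$ may be nonzero. These weights and all biases are arbitrary real numbers. A mask is *universal* if every target agrees on $[-1,1]^n$ with a source that respects the mask. We write $\|\cdot\|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. The *error* of a source $f_S$ on a target $f_T$ is $\max_x\|f_S(x)-f_T(x)\|$.

**ER Networks** An ER mask keeps each weight of $W^{(t)}$ independently with probability $p_t$. We fix $\varepsilon,\bar p\in(0,1)$, let $n\to\infty$, and assume
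$$\max_t p_t\le\bar p,\qquad L,\ D,\ \ln N,\ \max_t 1/p_t\ \le\ n^{o(1)}.\tag{1}$$
"With high probability" means with probability tending to one. The *critical overparameterization* for Layer $t$ is
$$q_t=\frac{\ln n}{\ln(1/(1-p_t))}.$$

**Effective Depth** Let $P\subseteq[D]$ be a set of layers. We walk through the source and group each layer in $P$ that starts a group with its successor. Formally, $t_0=0$ and
$$t_{l+1}=\begin{cases}t_l+1&\text{if }t_l+1\in[D]\setminus P,\\ t_l+2&\text{otherwise.}\end{cases}$$
The effective depth is the number of complete groups, $\operatorname{eff}(P)=\max\{l:t_l\le D\}$.

### 2.1 A Sharp Law for ER Networks

**Theorem 2.1 (Effective depth determines expressiveness).** *Consider an ER mask that satisfies (1), and let*
$$P^-=\{t:N_{t-1}\le(1-\varepsilon)q_tn\},\qquad P^+=\{t:N_{t-1}<(1+\varepsilon)q_tn\}.$$

*(a) There is a target $f^*$, depending only on $n,L,\varepsilon,\bar p$, with the following property. If $\operatorname{eff}(P^-)<L$, then with high probability every source that respects the mask has error at least*
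$$\exp\big(-C\,(N/n)\,L^2\ln^3N\big)$$
*on $f^*$, where $C=C(\varepsilon,\bar p)$. The target has no biases, and its weight matrices have spectral norm at most one.*

*(b) If $\operatorname{eff}(P^+)\ge L$ and $p_tN_{t-1}\ge(1+\varepsilon)n$ for all $t\ge2$, then the mask is universal with high probability.*

*Proof Outline:* Color the neurons of Layer $t-1$ with $n$ colors, one for each target neuron. Above the threshold, some coloring lets every neuron of Layer $t$ see every color, so that this layer can replace a target layer. Otherwise, we spend one layer on generic linear measurements and a second one on decoding them. This proves (b), as detailed in Appendix A.6.

Below the threshold, *every* coloring leaves almost all neurons with many missing colors (Appendix A.5). Theorem 2.3 below shows that this alone implies (a), whatever the source computes.

For uniform sparsity, the law reads as follows.

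**Corollary 2.2 (Three depth regimes).** *Assume (1), let all hidden layers have width $N$ and all layers density $p$, and put $q=\ln n/\ln(1/(1-p))$. Each of the following holds with high probability.*

1. *If $D\le L$, the mask is not universal.*
2. *If $L+1\le D\le2L-1$, the mask is universal for $N\ge(1+\varepsilon)qn$ and not universal for $N\le(1-\varepsilon)qn$.*
3. *If $D\ge2L$, the mask is universal for $N\ge(1+\varepsilon)n/p$.*

*Proof.* By (1), $q\to\infty$ and $pq\to\infty$. Thus Layer 1 belongs to $P^-$ and $P^+$, and the effective depth lies between $\lfloor D/2\rfloor$ and $D-1$. This gives the first and third statement. For the second, note that $P^+=\{1\}$ above the threshold and $P^-=[D]$ below it. ∎

For fixed $p$ and $L$, the error bound below the threshold is $\exp(-O(\ln^4n))$. The obstruction thus appears at polylogarithmically many bits of precision.

### 2.2 Lower Bound for Arbitrary Masks

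Let $0<\eta\le1/20$ and assume
$$\Lambda:=\ln(2N)\le\frac{\eta^3n}{200L}.\tag{2}$$
We use the parameters
$$k=\Big\lceil\frac{6L}\eta\Big\rceil,\quad b=\Big\lfloor\frac n{k+4L}\Big\rfloor,\quad h=\lfloor3\eta b\rfloor,\quad m=k(b-2h),\quad K=\frac\Lambda\eta,\quad s=16kK.$$
They satisfy $(1-8\eta)n\le m\le n$ and $s\le\eta n$ (Appendix A.1).

Given a coloring of Layer $t-1$, a neuron of Layer $t$ *misses* a color if the mask connects it to no neuron of that color. Layer $t\ge2$ is *poor* if, for every coloring of Layer $t-1$ with a palette of $m$ colors, at most $\eta b$ of its neurons miss fewer than $s$ colors. Layer 1 is *poor* if each of its neurons is disconnected from at least $\eta n$ inputs.

**Theorem 2.3 (A poor layer needs a second layer).** *Assume (2). There is a target $f^*$, depending only on $n,L,\eta$, without biases and with spectral norms at most one, such that the following holds. Consider any mask and any set $P$ of poor layers with $\operatorname{eff}(P)<L$. Then every source that respects the mask has error at least*
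$$\exp\big(-C_0\,\eta^{-4}(N/n)\,L^2\Lambda^3\big)$$
*on $f^*$, where $C_0$ is an absolute constant. This remains true if each Layer $t$ also receives arbitrary unmasked skip connections from Layers $0,\dots,t-2$.*

*Proof Outline:* Each target layer maps $(u,y)$ to $y+G(u)$, where $G$ has almost $n$ kinks. Near every point of the surface $y=-G(u)$, the target therefore contains a scaled copy of its remaining layers. We look for such a point near which two source layers are affine.

By giving different parts of $u$ very different magnitudes, we make each neuron of the first of these layers sensitive to only one kink of $G$. This kink is its color. Thus every source induces a coloring, even if it copies nothing. A neuron of the next layer that misses a color cannot bend at the corresponding kink. If it misses many colors, then either its zero set cannot follow the surface, or it depends on many coordinates of $y$. In both cases, we can move away from its zero set. The full proof is given in Appendices A.1–A.4.

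**Corollary 2.4 (Reducing the fan-in doubles the depth).** *Assume (2). If every neuron of a source has at most $(1-9\eta)n$ incoming weights and $D\le2L-1$, then its error on $f^*$ obeys the bound of Theorem 2.3. Conversely, every target has an exact representation of depth $2L$, fan-in $\lceil\sqrt n\rceil$ and width $n\lceil\sqrt n\rceil$.*

*Proof.* Every neuron misses at least $m-(1-9\eta)n\ge s$ colors, or $9\eta n$ inputs in Layer 1. All layers are thus poor, and $\operatorname{eff}([D])=\lfloor D/2\rfloor<L$. For the converse, split each pre-activation into $\lceil\sqrt n\rceil$ partial sums and pass these through an extra layer with large biases. ∎

**Theoretical Insights** If $\operatorname{eff}(P^-)\ge L$, then at least $2L-D$ layers lie outside $P^-$. At depth $L+1$, all but two layers must therefore respect the critical width, and no choice of layerwise sparsity ratios within (1) can avoid this.

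Corollary 2.4 also covers sparsities more extreme than (1) allows. If (2) holds, $p\le1-10\eta$ and $N\le(1-10\eta)n/p$, then a Chernoff bound verifies its fan-in condition with high probability. A width factor close to $1/p$ thus remains necessary below depth $2L$.

As the source weights are arbitrary, these limits apply to training, to further pruning, and to strong lottery tickets within the mask. Corollary 2.4 also applies to rewiring that respects the fan-in bound.

## 3 Conclusions

We have determined how much overparameterization random pruning requires at all depths below twice the target depth. The factor $\ln n/\ln(1/\text{sparsity})$ is necessary and sufficient from depth $L+1$ to $2L-1$. The construction of Gadhikar et al. is thus optimal up to a factor of two, and its extra layer cannot be removed. At depth $2L$, the logarithm is no longer needed.

Our results concern worst-case targets and high uniform accuracy. They leave open the required width at constant accuracy, and we do not claim that $n/p$ is optimal for $D\ge2L$.

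## A Appendix

We repeatedly use the Chernoff bound $\mathbb P(X<\mathbb EX/2)\le e^{-\mathbb EX/8}$ for sums of independent Bernoulli variables.

### A.1 Construction of the Hard Target

Assumption (2) implies $n>10^6$ and $\Lambda\ge1$. Since $k+4L\le7L/\eta$, we have $b\ge\eta n/(8L)$. Put $d_l=2b(L-l+1)$ for $l\in[L]$. Then
$$\Lambda\le\eta^2b/25,\qquad \eta b\ge1,\qquad h\ge2\eta b,\qquad s\le\eta kb\le\eta n,\qquad 3d_1\le\eta kb.\tag{3}$$
Furthermore, $kb\ge(1-\eta)n-k\ge(1-2\eta)n$, so that $m\ge(1-6\eta)kb\ge(1-8\eta)n$. We fix
$$\kappa=n^{-6},\qquad T=N^{11},\qquad E=\lfloor2NK^2/(\eta b)\rfloor+1.$$

A coordinate $i$ of a vector $\lambda\ne0$ is *$\theta$-large* if $|\lambda_i|\ge\theta\|\lambda\|$. A vector $v$ is *visible* to $\lambda$ if $|\lambda\cdot v|\ge\kappa\|\lambda\|$.

**Lemma A.1.** *There is a matrix $M\in[-1,1]^{n\times n}$ such that, whenever $\lambda\neq0$ has exactly $z$ coordinates that are $\kappa$-large, fewer than $2z$ columns of $M$ are invisible to $\lambda$.*

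**Proof.** Draw the entries independently and uniformly. Suppose that $\lambda$ violates the claim and $\|\lambda\|=1$. Round its coordinates towards zero to multiples of $\kappa$. The result $\lambda'$ has norm one and support size $z$, and $|\lambda'\cdot v|\le2n\kappa$ for at least $2z$ columns $v$.

There are at most $(2n/\kappa)^z$ such vectors $\lambda'$. For each of them, the columns satisfy this inequality independently with probability at most $2n\kappa$. The failure probability is therefore at most
$$\sum_{z\ge1}(2n/\kappa)^z\,n^{2z}\,(2n\kappa)^{2z}=\sum_{z\ge1}(8/n)^z<1.\qquad∎$$

Submatrices of $M$ inherit this property, since we can pad $\lambda$ with zeros.

For $j\in[k]$, let $\ell_j\subset\mathbb R^2$ be the line through the origin at angle $\pi j/k$, and let $\nu_j$ be a unit normal. Split the input as $x=(x',w)$ with $x'\in\mathbb R^{d_1}$. Set $\xi_1=x'+M_0w$, where $M_0$ is a $d_1\times(n-d_1)$ submatrix of $M$.

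For $l<L$, write $\xi_l=(u_1,\dots,u_b,y)$ with *blocks* $u_a\in\mathbb R^2$ and $y\in\mathbb R^{d_{l+1}}$. Define
$$\xi_{l+1}=y+\sum_{a=1}^bG_a(u_a),\qquad G_a(u_a)=\sum_{j=1}^kM_{a,j}\,\phi(\nu_j\cdot u_a),$$
where the $M_{a,j}$ are the columns of a $d_{l+1}\times kb$ submatrix of $M$. We omit the dependence on $l$ and write $G_A=\sum_{a\in A}G_a$. Let $f(x)$ be $\xi_L$, padded with zeros to $n$ outputs.

Hidden Layer $l$ consists of the neurons $\phi(\nu_j\cdot u_a)$ and $\phi(\pm y_i)$. There are at most $(k+4L)b\le n$ of them. Hence $f$ is a target without biases. Its weights are bounded by $\sqrt2$, so its spectral norms are at most $2n$. Dividing every weight matrix by $2n$ gives $f^*=(2n)^{-L}f$. Since the output of a source can be rescaled, we work with $f$ and account for the factor $(2n)^{-L}$ at the end.

### A.2 Restricting the Input

A *window* at level $l\in[L-1]$, with *free blocks* $F\subseteq[b]$ and *scale* $\rho>0$, is an affine map $\iota$ from the cube $\{\|(u_F,y)\|\le1\}$ into $[-1,1]^n$ such that
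$$\xi_{l+1}(\iota(u_F,y))=\rho\,(y+G_F(u_F)).$$
We regard source neurons as functions of $(u_F,y)$. A function is *stable* on a set if it is nonnegative throughout or nonpositive throughout. A layer is stable if all its pre-activations are. If Layers $1,\dots,t-1$ are stable on a window, then the pre-activations of Layer $t$ are affine on it, also in the presence of skip connections.

**Freezing.** Let $A\subseteq F$, let $|\bar u_a|_2\le1/(2n)$ for $a\in A$, and let $0<\sigma\le1/2$. Then $\|G_A(\bar u)\|\le1/2$. By homogeneity of $G$,
$$\iota'(u_{F\setminus A},y)=\iota\big(\bar u,\ \sigma u_{F\setminus A},\ \sigma y-G_A(\bar u)\big)$$
is a window with free blocks $F\setminus A$ and scale $\rho\sigma$. Its image lies in that of $\iota$, so stability is preserved. If $A=F$ and $l\le L-2$, then $\xi_{l+1}(\iota'(y))=\rho\sigma y$. In this case, $\iota'$ is also a window at level $l+1$ with $b$ free blocks.

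For an affine function $g=c+\gamma\cdot u_F+\lambda\cdot y$, put
$$\psi_g(u_A)=c+\gamma_A\cdot u_A-\lambda\cdot G_A(u_A).$$
Freezing turns $g$ into $\psi_g(\bar u)+\sigma(\gamma_{F\setminus A}\cdot u_{F\setminus A}+\lambda\cdot y)$. Thus $g$ becomes stable if
$$|\psi_g(\bar u)|\ge n\sigma\,\|(\gamma_{F\setminus A},\lambda)\|.\tag{4}$$

**Test directions.** For an angle $\alpha\in[\pi/(8k),\pi/(4k)]$, an index $j\in[k]$ and a sign $\omega=\pm1$, let $e(j,\omega)$ be the unit vector at angle $\pi j/k+\omega\alpha$. For $r>0$, the map $G_a$ is linear on the square of radius $r/(8k)$ around $r\,e(j,\omega)$.

The short arc from $e(j,-1)$ to $e(j,1)$ crosses only the line $\ell_j$. The gradient $\nabla_a\psi_g$ with respect to $u_a$ depends only on $u_a$, and its values in these two directions differ by $\pm(\lambda\cdot M_{a,j})\nu_j$. Consequently,
$$M_{a,j}\text{ visible to }\lambda\ \Longrightarrow\ \|\nabla_a\psi_g\|\ge\kappa\|\lambda\|/3\text{ in at least one direction }e(j,\pm1).\tag{5}$$

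**Lemma A.2.** *Given at most $N$ affine functions $\psi$ on a cube of radius $\delta$, some point of the cube satisfies $|\psi|\ge\delta\|\nabla\psi\|/(2N)$ for all of them.*

**Proof.** Draw a uniform point. For a given $\psi$, condition on all coordinates except one with a largest coefficient. The inequality then fails with probability at most $1/(2N)$. Apply a union bound. ∎

Fix $\theta\in(0,1]$. A free block is *relevant* for a nonconstant affine function $g$ if it contains a $\theta$-large coordinate of $\nabla g$. We call $g$ *$\theta$-thin* if it is nonconstant, has fewer than $K$ relevant blocks, and no $y$-coordinate of $\nabla g$ is $\theta$-large. The next lemma stabilizes all other functions at the cost of a few blocks.

**Lemma A.3 (Clearing).** *Consider a window with $|F|\ge h$, at most $N$ affine functions on it, and a set $A_0\subseteq F$ with $|A_0|\le\eta b$. We can freeze a set $A\supseteq A_0$ of exactly $h$ blocks, with $\sigma=\theta/T^2$, so that each function becomes stable unless it is $\theta$-thin and has no relevant block in $A$.*

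**Proof.** A sample of $\lceil\eta b\rceil$ independent uniform blocks of $F$ avoids a given set of at least $K$ blocks with probability at most $e^{-\eta K}=1/(2N)$. Hence some sample contains a relevant block of every function that has at least $K$ of them. Add $A_0$ and extend the result to a set $A$ of size $h$.

Constant functions are stable. Every other function that we have to treat now satisfies
$$\max\{\|\gamma_A\|,\|\lambda\|\}\ge\theta\|\nabla g\|.\tag{6}$$

Take $\alpha=\pi/(4k)$. Draw $(j_a,\omega_a)$ independently and uniformly for $a\in A$, and consider the point $u_a=e(j_a,\omega_a)/(4n)$. Suppose that $\lambda\ne0$, and let $v_a$ count the columns $M_{a,j}$ that are visible to $\lambda$. Lemma A.1 and (3) give
$$\sum_{a\in A}v_a\ge kh-2d_1\ge\eta bk.$$
By (5), the inequality $\|\nabla\psi_g\|\ge\kappa\|\lambda\|/3$ fails at our point with probability at most
$$\prod_{a\in A}\Big(1-\frac{v_a}{2k}\Big)\le e^{-\eta b/2}\le\frac1{2N}.$$
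For $\lambda=0$ it is trivial. Fix a point at which it holds for all functions.

The entries of $\nabla(\lambda\cdot G_A)$ are bounded by $n^2\|\lambda\|$. Therefore
$$\|\lambda\|\le3n^6\|\nabla\psi_g\|,\qquad\|\gamma_A\|\le\|\nabla\psi_g\|+n^2\|\lambda\|\le4n^8\|\nabla\psi_g\|.$$
With (6), we obtain $\|\nabla\psi_g\|\ge\theta\|\nabla g\|/(4n^8)$.

All $\psi_g$ are affine on the cube of radius $1/T$ around our point. Lemma A.2 yields a $\bar u$ in this cube with
$$|\psi_g(\bar u)|\ge\frac{\theta\|\nabla g\|}{8n^8NT}\ge n\sigma\|\nabla g\|.$$
This implies (4). ∎

### A.3 Every Source Induces a Coloring

From now on, $\theta_0=T^{-E-1}$. A window is *ready for Layer $t$* if it has $b-h$ free blocks and Layers $1,\dots,t-1$ are stable on it.

**Lemma A.4 (Coloring).** *Suppose that a window is ready for a hidden Layer $t$. By freezing with $\sigma=T^{-E-3}$, we can obtain a window with a set $F$ of $b-2h$ free blocks, radii $r_a\in[T^{-E},T^{-1}]$, an angle $\alpha\in[\pi/(8k),\pi/(4k)]$, and a coloring of Layer $t$ with the $m$ colors $F\times[k]$, with the following properties. For $\mathbf j\in[k]^F$ and $\omega\in\{\pm1\}^F$, let*
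$$U(\mathbf j,\omega)=\{(u_F,y):\ \|u_a-r_a\,e(j_a,\omega_a)\|\le\theta_0\text{ for all }a\in F,\ \|y\|\le1\}.$$

*(i) On $U(\mathbf j,\omega)$, the map $G_F$ is linear and Layer $t$ is stable.*

*(ii) On $U(\mathbf j,\omega)$, the pre-activation of a neuron $v$ in Layer $t+1$ agrees with an affine function $z_v^{\mathbf j,\omega}$. If $v$ misses the color $(a,j_a)$, this function does not depend on $\omega_a$.*

**Proof.** *Step 1: Few relevant blocks.* The pre-activations of Layer $t$ are affine. Let $A_0$ consist of the blocks that are relevant for more than $NK/(\eta b)$ of the $\theta_0$-thin ones. Double counting gives $|A_0|\le\eta b$. Apply Lemma A.3 with $\theta=\theta_0$.

Call a pre-activation *live* if it was thin and had no relevant block among the frozen ones. All others are now stable. A live function $g=c+\gamma\cdot u_F+\lambda\cdot y$ has kept all its large coordinates. It is thus still thin, with the same relevant blocks. Every block of $F$ is relevant for at most $NK/(\eta b)$ live functions.

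*Step 2: One dominant term.* We choose $r_a\in\{T^{-1},\dots,T^{-E}\}$ such that, for every live $g$, any two nonzero entries of the list
$$|c|,\qquad r_a|\gamma_a|_2\quad(a\text{ relevant for }g)$$
differ by a factor of at least $T$. This can be done greedily. Block $a$ occurs in at most $NK/(\eta b)$ lists. Each of them has at most $K$ other entries, and each entry that is already fixed excludes at most two values of $r_a$. Fewer than $E$ values are excluded in total.

Let $\mu_g$ be the largest entry of the list, and call the corresponding term of $g$ *dominant*. The largest coordinate of $\nabla g$ lies in a relevant block. Hence $\mu_g\ge T^{-E}\|\nabla g\|$, that is, $\theta_0\|\nabla g\|\le\mu_g/T$.

On $U(\mathbf j,\omega)$, write
$$g=c+\sum_{a\in F}r_a\gamma_a\cdot e(j_a,\omega_a)+R_g.$$
The deviations of the $u_a$ from their centers are at most $\theta_0$, and $\|\lambda\|\le\theta_0\|\nabla g\|$. Thus $|R_g|\le n\theta_0\|\nabla g\|\le n\mu_g/T$. Each of the at most $b$ nondominant terms is bounded by $\mu_g/T$. For $c$ and the relevant blocks, this follows from the choice of the radii. For the other blocks, it follows from $\|\gamma_a\|\le\theta_0\|\nabla g\|$. Hence
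$$g\text{ differs from its dominant term by at most }2n\mu_g/T\text{ on }U(\mathbf j,\omega).\tag{7}$$

*Step 3: Colors.* If a neuron is not live, or if its dominant term is $c$, it has the same sign on all boxes. We color it arbitrarily. If its dominant term belongs to block $a$, we give it the color $(a,j)$, where $\ell_j$ is a line closest in angle to $\gamma_a^\perp$. Let $\alpha_g$ be the angle between these two lines.

Choose $\alpha\in[\pi/(8k),\pi/(4k)]$ at distance at least $\pi/(32kN)$ from all $\alpha_g$. This is possible because the excluded set has length at most $\pi/(16k)$. Every test direction is at angle exactly $\alpha$ from its closest line $\ell_j$. By the triangle inequality, it is at angle at least $\pi/(32kN)$ from $\gamma_a^\perp$. The dominant term therefore has absolute value at least $\mu_g/(16kN)>2n\mu_g/T$.

By (7), the sign of $g$ on $U(\mathbf j,\omega)$ is the sign of $\gamma_a\cdot e(j_a,\omega_a)$. Together with $\theta_0\le r_a/(8k)$, this proves (i).

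Flipping $\omega_a$ changes this sign only if $\gamma_a^\perp$ lies within angle $\alpha$ of $\ell_{j_a}$. In that case, $\ell_{j_a}$ is its unique closest line, and the neuron has the color $(a,j_a)$. If $v$ misses this color, all its in-neighbors keep their signs, so its affine expression is unchanged. Skip connections into $v$ only add a fixed affine function. This proves (ii). ∎

### A.4 Proof of Theorem 2.3

**Lemma A.5 (Eliminating layers).** *Suppose that a window at level $l\le L-2$ is ready for Layer $t$, and that Layers $t$ and $t+1$ are hidden. Then some window at level $l+1$ is ready for Layer $t+1$. If Layer $t+1$ is poor, some window at level $l+1$ is ready for Layer $t+2$. In both cases, the new scale is at least $T^{-2E-8}$ times the old one.*

**Proof.** Apply Lemma A.4. For the first claim, freeze $F$ at the center of any box and then freeze $h$ blocks of the next level at zero, both with $\sigma=1/2$.

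Now let Layer $t+1$ be poor. Call its neurons that miss fewer than $s$ colors *exceptional*. There are at most $\eta b$ of them. Draw $(\mathbf j,\omega)$ uniformly. Let $\lambda_v$ be the $y$-gradient of $z_v^{\mathbf j,\omega}$, and let $\psi_v$ be the associated function $\psi_g$ for $A=F$. It is affine on the $u$-part of $U(\mathbf j,\omega)$.

We claim that every nonexceptional $v$ satisfies one of the following with probability greater than $1-1/N$:

- (I) $\|\nabla\psi_v\|\ge\kappa\|\lambda_v\|/3$;
- (II) $\lambda_v$ has more than $2K$ coordinates that are $\kappa$-large.

Let $X=\{a\in F:v\text{ misses }(a,j_a)\}$. Its size is a sum of independent Bernoulli variables with mean at least $s/k=16K$. Thus $|X|\ge8K$, except with probability $e^{-2K}$. Condition on such a $\mathbf j$ and on the signs outside $X$. By Lemma A.4 (ii), this fixes $z_v^{\mathbf j,\omega}$ and $\lambda_v$.

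If $\lambda_v=0$, then (I) holds. If at least $4K$ of the columns $M_{a,j_a}$ with $a\in X$ are invisible to $\lambda_v$, then Lemma A.1 gives (II). Otherwise, at least $4K$ of them are visible. The corresponding signs are still independent and uniform, so by (5), statement (I) fails with probability at most $2^{-4K}$. Since $e^{-2K}+2^{-4K}<1/N$, the claim follows.

Fix $(\mathbf j,\omega)$ such that all nonexceptional neurons satisfy (I) or (II). Lemma A.2 gives a $\bar u$ in the $u$-part of the box with
$$|\psi_v(\bar u)|\ge\frac{\theta_0\kappa\|\lambda_v\|}{6N}\ge\frac{n\theta_0}T\|\lambda_v\|$$
for all neurons of type (I). Freeze $F$ at $\bar u$ with $\sigma=\theta_0/T$. We obtain a window at level $l+1$ that lies within the box, so Layer $t$ is stable on it. By (4), the neurons of type (I) are stable too.

On this window, neuron $v$ is affine with gradient $\sigma\lambda_v$. Neurons of type (II) are therefore not $\kappa$-thin. Let $A_0$ contain one relevant block of each exceptional neuron that is $\kappa$-thin. Lemma A.3 with $\theta=\kappa$ now stabilizes all of Layer $t+1$ and leaves $b-h$ free blocks.

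In total, the scale has been multiplied by $T^{-E-3}\cdot T^{-E-2}\cdot\kappa T^{-2}\ge T^{-2E-8}$. ∎

**Proof of Theorem 2.3.** *Padding.* The assumption $\operatorname{eff}(P)<L$ means $t_L>D$. This forces $t_L=t_{L-1}+2$, because a step of length one ends in $[D]$. We extend the source to depth $t_{L-1}+1\ge D$ by layers of fan-in one, which pass on its bounded output with the help of large biases. Their neurons miss $m-1\ge s$ colors, so these layers are poor. Adding them to $P$ does not change the sequence $(t_l)$. The output layer is now Layer $t_{L-1}+1$, and it is poor.

*First layer.* For $\|\bar w\|\le1/(2n)$, the map $\iota(\xi)=(\xi/T-M_0\bar w,\ \bar w)$ is a window at level 1 with scale $1/T$ and $b$ free blocks. It turns a pre-activation $c+\lambda\cdot x'+\gamma\cdot w$ of Layer 1 into
$$\psi(\bar w)+\lambda\cdot\xi/T,\qquad\psi(w)=c+(\gamma-M_0^\top\lambda)\cdot w.$$
Suppose that $1\in P$. By (3), at least $\eta n-d_1\ge2d_1$ entries of $\gamma$ vanish. If $\lambda\ne0$, fewer than $2d_1$ columns of $M_0$ are invisible to $\lambda$. Hence $\|\nabla\psi\|\ge\kappa\|\lambda\|$. Lemma A.2 provides a $\bar w$ with
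$$|\psi(\bar w)|\ge\frac{\kappa\|\lambda\|}{4nN}\ge \frac{n\|\lambda\|}T$$
for all neurons, which makes Layer 1 stable. If $1\notin P$, take $\bar w=0$. In both cases, we freeze $h$ blocks at zero with $\sigma=1/2$ and obtain a window at level 1 that is ready for Layer $t_1$.

*Intermediate layers.* Applying Lemma A.5 for $l=1,\dots,L-2$ gives a window at level $L-1$ that is ready for Layer $t_{L-1}$.

*Output layer.* Apply Lemma A.4 to this window, and let $\rho$ be the resulting scale. The first $2b$ outputs of $f$ equal $\rho(y+G_F(u_F))$. As the output layer is poor and $2b>\eta b$, some output neuron $v\le2b$ misses at least $s\ge2$ colors. By Lemma A.1, at most one column is invisible to the $v$-th unit vector. Hence $v$ misses a color $(a,j_a)$ for which the $v$-th entry of $M_{a,j_a}$ has absolute value at least $\kappa$.

Fix the other indices and signs arbitrarily, and compare the two boxes with $\omega_a=\pm1$. The source output $v$ is given by the same affine function on both. The target output $v$ is affine on each, and its two gradients in $u_a$ differ by at least $\rho\kappa$ in Euclidean norm. On one of the boxes, the difference between source and target therefore has a partial derivative in $u_a$ of absolute value at least $\rho\kappa/3$. Somewhere on this box, the error is at least
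$$\theta_0\rho\kappa/3\ge T^{-(2E+8)L}.$$

Finally, $E\le16NL\Lambda^2/(\eta^4n)+1$ and $\ln T\le11\Lambda$. The normalization of $f^*$ costs a further factor $(2n)^{-L}\ge T^{-L}$. This gives the stated bound. ∎

### A.5 Lower Bound for ER Networks

**Proof of Theorem 2.1 (a).** Take $\eta=\min\{\varepsilon/20,(1-\bar p)/2\}$. By (1), assumption (2) holds for large $n$, and $s=n^{o(1)}$ and $b=n^{1-o(1)}$. By Theorem 2.3, it suffices to show that all layers in $P^-$ are poor with high probability.

A neuron in Layer 1 is disconnected from at least $2\eta n$ inputs in expectation. Thus Layer 1 fails to be poor with probability at most $Ne^{-\eta n/4}$.

Let $t\in P^-$ with $t\ge2$. Fix a coloring of Layer $t-1$ with class sizes $c_1,\dots,c_m$. A neuron of Layer $t$ misses color $i$ with probability $(1-p_t)^{c_i}$, independently across colors and neurons. By convexity, the expected number of colors that it misses is
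$$\sum_{i=1}^m(1-p_t)^{c_i}\ge m(1-p_t)^{N_{t-1}/m}\ge m\,n^{-(1-\varepsilon)/(1-8\eta)}\ge0.6\,n^{0.6\varepsilon}.$$
For large $n$, this exceeds both $2s$ and $n^{\varepsilon/2}$. The neuron thus misses fewer than $s$ colors with probability at most $\exp(-n^{\varepsilon/2}/8)$.

Put $R=\lfloor\eta b\rfloor+1=n^{1-o(1)}$, and note that $N_{t-1}\le n\ln n/p_t=n^{1+o(1)}$. We take a union bound over all colorings and all sets of $R$ neurons. Layer $t$ fails to be poor with probability at most
$$m^{N_{t-1}}\big(Ne^{-n^{\varepsilon/2}/8}\big)^R\le\exp\big(n^{1+o(1)}-n^{1+\varepsilon/2-o(1)}\big).$$
The sum of these probabilities over all layers tends to zero. ∎

### A.6 Representing Target Networks at the Threshold

We assume the hypotheses of Theorem 2.1 (b). By (1), $q_t\to\infty$ and $p_tq_t\to\infty$ uniformly in $t$. We discard neurons, independently of the mask, until $N_{t-1}\le\lceil(1+\varepsilon)q_tn\rceil$ for all $t\ge2$. This preserves $P^+$ and the condition $p_tN_{t-1}\ge(1+\varepsilon)n$. All widths now lie between $n$ and $n^{1+o(1)}$. By Chernoff's inequality, with high probability every neuron in Layers $2,\dots,D$ has at least $n$ in-neighbors.

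**Lemma A.6 (One wide layer).** *With high probability, for every $t\notin P^+$, Layer $t-1$ has a coloring by $[n]$ such that no neuron of Layer $t$ misses a color.*

**Proof.** Assign $\lceil(1+\varepsilon/2)q_t\rceil$ fixed neurons to each color. For large $n$, a reserve of at least $\varepsilon q_tn/4$ neurons remains. The expected number of pairs of a neuron in Layer $t$ and a color that it misses is at most
$$N_t\,n\cdot n^{-1-\varepsilon/2}=n^{1-\varepsilon/2+o(1)}.$$
By Markov's inequality, there are at most $n$ such pairs, except with probability $n^{-\varepsilon/2+o(1)}$.

Each neuron has at least $\varepsilon p_tq_tn/4\ge2n$ in-neighbors in the reserve in expectation. All neurons thus have at least $n$ of them, except with probability $N_te^{-n/4}$. We repair the pairs one at a time by giving the missing color to an unused in-neighbor in the reserve. The remaining neurons are colored arbitrarily. A union bound over the $n^{o(1)}$ layers completes the proof. ∎

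**Lemma A.7 (Two layers).** *With high probability, the following holds for every $1\le t<D$. Let $I$ consist of the first $n$ neurons of Layer $t-1$. There is an $N_t\times n$ matrix $B$ that respects the mask between $I$ and Layer $t$ such that, for every neuron $v$ in Layer $t+1$, the rows of $B$ indexed by the in-neighbors of $v$ span $\mathbb R^n$.*

**Proof.** Condition on the mask of Layer $t+1$, and take the first $n$ in-neighbors of $v$. Together with $I$, they form a random bipartite graph of density $p_t$. By Hall's theorem, it lacks a perfect matching with probability at most
$$\sum_{i=1}^n\binom ni\binom n{n-i+1}(1-p_t)^{i(n-i+1)}\le2\sum_{j\ge1}\big(n^2e^{-p_tn/2}\big)^j\le e^{-n^{1-o(1)}}.$$
With high probability, all these graphs have perfect matchings. Each corresponding $n\times n$ minor of $B$ is then a nonzero polynomial in the unmasked entries. Choose the entries so that none of these finitely many polynomials vanishes. ∎

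**Proof of Theorem 2.1 (b).** We work on the events above, which do not depend on the target. Let $L'=\operatorname{eff}(P^+)\ge L$, so that $t_{L'}\in\{D-1,D\}$. We extend the target to depth $L'$ and width $n$ by identity layers with large biases and by zero neurons.

For $l<L'$, we color Layer $t_l$ by $[n]$. If $t_{l+1}=t_l+1$, we use the coloring of Lemma A.6. Otherwise, the first $n$ neurons receive the colors $1,\dots,n$, and the rest are colored arbitrarily. Since $1\in P^+$, input $i$ has color $i$.

If $t_{L'}=D$, output $i$ receives color $i$. If $t_{L'}=D-1$, we greedily choose distinct in-neighbors for the $n$ outputs. The one for output $i$ receives color $i$, and the rest of the layer is colored arbitrarily.

We choose the parameters inductively so that every neuron of color $i$ in Layer $t_l$ has the pre-activation of neuron $i$ in target Layer $l$.

- In a step of length one, every neuron has an in-neighbor of each color. We place the target weights on these edges and zeros elsewhere.
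- In a step of length two, the first $n$ neurons of Layer $t_l$ hold the target state $x^{(l)}$. Layer $t_l+1$ computes $Bx^{(l)}+\beta$, with $B$ from Lemma A.7 and a bias $\beta$ that keeps all ReLUs active on the bounded domain. By the spanning property, each neuron of Layer $t_l+2$ can compute any affine function of $x^{(l)}$.

If $t_{L'}=D$, the source now equals the target. If $t_{L'}=D-1$, we add a large bias in Layer $D-1$. Each output then copies its chosen in-neighbor and subtracts this bias. ∎
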